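# On the Price of Irredundant Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path of a decision tree (DT) is redundant if it properly contains a PI-explanation, i.e. a subset-minimal set of literals that entails the prediction. This paper asks what it costs to replace a DT by an equivalent one without redundant paths, when such a tree exists. For infinitely many $n$, we construct a DT of depth $O(\log n)$ on $n$ Boolean features for which it does exist, but only with $n-O(n/\log n)$ literals on every path. For this function, with instances drawn uniformly, we also determine the trade-off between size and redundancy: the smallest DT with at most $\rho$ redundant literals on average has $2^{\Theta(\log n+n/16^{\rho})}$ paths. A second construction has depth $O(\log n\log\log n)$ and average redundancy $o(1)$, and eliminating that redundancy lengthens every path to $(1-o(1))n$ literals.

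## 1 Introduction

Decision trees (DTs) are the standard example of an interpretable classifier [5, 10], because the path followed by an instance justifies its prediction. Izza, Ignatiev and Marques-Silva [7] showed that this justification can be wasteful. A path with $n$ literals can contain a PI-explanation with only two, and in learned trees redundant paths can cover most of feature space. Their remedy is to keep the tree and to delete the redundant literals from each explanation afterwards, which takes polynomial time.

A natural improvement would be to repair the tree itself, so that every path is already a PI-explanation. Some functions have no such *irredundant* tree [8]. For those that do, one could hope that the irredundant tree is reasonably small, or at least that some small tree is nearly irredundant.

This paper shows that both hopes fail, by almost the largest possible margin. Features are Boolean, trees must compute the given function exactly, and averages are taken over uniformly random instances. For infinitely many $n$, we give an explicit function of $n$ features with the following properties.

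- It has a DT of depth at most $7\log n$. It also has irredundant DTs, and every path of each of them has $n-O(n/\log n)$ literals (Theorem 1). Removing redundancy from the tree thus makes the explanation of *every* instance exponentially longer.
- For every $\rho\ge0$, its smallest DT with at most $\rho$ redundant literals on average has $2^{\Theta(\log n+n/16^\rho)}$ paths (Theorem 2).
- Among its DTs with at most $2^q$ paths, where $8\log n\le q\le n$, the largest fraction of feature space covered by irredundant paths is $\Theta((q/n)^{\log(4/3)})$ (Theorem 3).

All three lower bounds follow from one inequality, which also applies to decision sets whose rules partition feature space.

Section 2 gives the definitions and discusses related work. Section 3 builds the function and its trees, and Section 4 proves the three results above. Section 5 shows, for a second function, that even a vanishing amount of redundancy can be exponentially costly to remove. Section 6 shows that the path length in Theorem 1 is optimal, up to a logarithmic factor in its lower-order term. Section 7 concludes.

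## 2 Preliminaries

**Classification problems.** A classifier is a function $f:\{0,1\}^n\to\{0,1\}$. A *literal* fixes the value of one feature. A *term* is a set of literals on distinct features, and inclusion between terms always means inclusion of these sets. A term $P$ is satisfied by a fraction $2^{-|P|}$ of feature space. We write $\mathbb E[\,\cdot\mid P]$ for the average over the points that satisfy $P$. Logarithms are in base 2, $\oplus$ is exclusive or, and $0^0=1$.

**PI-explanations.** An *implicant* of a function is a term on which the function is constant, whatever that constant is. A *prime* is a subset-minimal implicant. We use both words also for functions with values in $\{0,1\}^2$. The *PI-explanations* of a point are the primes of $f$ that the point satisfies [11].

**Decision trees.** Each internal node of a DT tests one feature, and no path tests a feature twice. We identify a root-to-leaf path with its term. A *partition* for $f$ is a set of implicants of $f$ such that every point satisfies exactly one of them. The paths of any DT for $f$ form a partition. In a partition $\mathcal R$, the numbers $2^{-|P|}$ form a probability distribution, so the entropy bound gives

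$$\sum_{P\in\mathcal R}2^{-|P|}\,|P|\;\le\;\log|\mathcal R|\;\le\;\max_{P\in\mathcal R}|P|. \tag{1}$$

**Measuring redundancy.** Following [7], a path is *redundant* if it is not a prime. We call a tree *irredundant* if it has no redundant path.

An *explained* tree, or partition, comes with a choice of a prime $E(P)\subseteq P$ for every $P$. This is a path-restricted explanation in the terminology of [7]. Put $\rho(P)=|P|-|E(P)|$. The *average redundancy* is $\sum_P2^{-|P|}\rho(P)$. Our lower bounds hold for every choice of the primes $E(P)$, so they do not depend on the extraction algorithm.

The *irredundant coverage* of a tree is the fraction of feature space whose path is a prime. It is the complement of the statistic %C reported in [7].

**Example 1.** Consider the function $w_p$ of three features $p,w_0,w_1$. A term is an implicant exactly when it fixes $p$ and $w_p$, or fixes $w_0$ and $w_1$ to the same value. The tree that tests $p$ and then $w_p$ is irredundant. In contrast, $x_1\lor x_2$ has no irredundant tree. Its primes $\{x_1=1\}$ and $\{x_2=1\}$ overlap, and each is the only PI-explanation of some point.

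**Related work.** The journal sequel [8] to [7] proves that minimum-size DTs can have arbitrarily redundant paths, and relates irredundant DTs to non-overlapping minimal DNFs. Those results show that redundancy can be unavoidable. We study its cost when it is avoidable. It is also known that finding a smallest PI-explanation for a DT is NP-hard [3], and that an instance of a DT of logarithmic depth can have exponentially many PI-explanations [2].

The closest result that we know of comes from logic synthesis. Bernasconi, Ciriani, Luccio and Pagli [4] give a function of seven variables that is a disjoint sum of six products, but needs seven if the products must be primes. We have not found a larger gap in the literature. Theorem 1 widens it to $n^{O(1)}$ versus $2^{n-o(n)}$.

The skeleton of our recursion is borrowed. With $b_0=b_1=0$ and $m=1$, equation (2) below defines the function that Chiarelli, Hatami and Saks [6] use to obtain low degree with many relevant variables. They credit a similar construction to Shinkar and Tal, and related functions occur in the study of resilient functions (see [13]). A single step of that recursion is a form of Ambainis's four-variable function [1]. What we add is a choice of $b_0,b_1$ that forces short explanations to overlap, together with its analysis. The weights in Section 4 are a dual solution in the usual sense of linear programming.

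## 3 Irredundant Trees May Have Only Long Paths

This section builds a function that can be evaluated in two ways at each level of a recursion. One way reads a single sub-block and sometimes wastes a literal. The other reads both sub-blocks and wastes nothing.

**A recursion with two readings.** Let $u$ be a vector of *control features* that includes two features $s_0,s_1$. Let $b_0,b_1$ be Boolean functions of the other control features, and put

$$a_i(u)=s_i\oplus b_i\quad(i=0,1),\qquad \delta(u)=a_0(u)\oplus a_1(u).$$

Let $f_0$ be the parity of $m\ge1$ features. For $h\ge1$, the input of $f_h$ consists of fresh control features $u$ and two disjoint inputs $x^0,x^1$ of $f_{h-1}$, called *blocks*. Writing $y_j=f_{h-1}(x^j)$, define

$$f_h(u,x^0,x^1)\;=\;a_0(u)\oplus y_{\delta(u)}\;=\;y_0\oplus a_{y_0\oplus y_1}(u). \tag{2}$$

The two expressions agree, since both equal $a_0\oplus y_0\oplus(a_0\oplus a_1)(y_0\oplus y_1)$. Flipping both $s_0$ and $s_1$ negates $f_h$, so no $f_h$ is constant.

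**Lemma 1.** *For $h\ge1$, the primes of $f_h$ are exactly the following terms.*

- *One-sided primes $U\cup E_j$. Here $U$ is a prime of the pair $(a_0,a_1)$, $j$ is the value of $\delta$ on $U$, and $E_j$ is a prime of $f_{h-1}$ on block $j$.*
- *Two-sided primes $U\cup E_0\cup E_1$. Here $E_0,E_1$ are primes of $f_{h-1}$ on the two blocks, with values $y_0,y_1$, and $U$ is a prime of $a_{y_0\oplus y_1}$.*

*Proof.* Split a term as $V\cup P_0\cup P_1$, according to the control features and the two blocks. On this term, $u$, $y_0$ and $y_1$ vary independently, and $y_j$ takes both values unless $P_j$ is an implicant of $f_{h-1}$. By (2), the term is an implicant of $f_h$ exactly when one of the following holds:

1. exactly one $P_j$ is an implicant, and $(a_0,a_1)$ is constant on $V$ with $\delta=j$;
2. both $P_0$ and $P_1$ are implicants, with values $y_0,y_1$, and $a_{y_0\oplus y_1}$ is constant on $V$.

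So every listed term is an implicant, and every implicant contains a listed term. It remains to check that the listed terms are minimal.

Deleting a literal from $U$ violates the relevant condition, because $U$ is a prime. Deleting a literal from $E_j$ in a one-sided term leaves no block with an implicant. Deleting a literal from $E_0$ or $E_1$ in a two-sided term leaves exactly one such block. Condition 1 then fails, because a prime of $a_i$ leaves $s_{1-i}$ free and so does not determine $\delta$. ∎

**The function.** Until the end of Section 4, we take

$$u=(s_0,s_1,p_0,p_1,w_0,w_1),\qquad b_i=w_{p_i}.$$

The primes on the control features are then as follows.

| Type | Prime of | Features fixed | Condition on the values |
|---|---|---|---|
| A1 | $a_i$ | $s_i,\ p_i,\ w_{p_i}$ | none |
| A2 | $a_i$ | $s_i,\ w_0,\ w_1$ | $w_0=w_1$ |
| B1 | $(a_0,a_1)$ | $s_0,\ s_1,\ w_0,\ w_1$ | $w_0=w_1$ |
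| B2 | $(a_0,a_1)$ | $s_0,\ s_1,\ p_0,\ p_1,\ w_{p_0}$ | $p_0=p_1$ |
| B3 | $(a_0,a_1)$ | all six | $p_0\ne p_1$ and $w_0\ne w_1$ |

Types A1 and A2 come from Example 1. An implicant of the pair must fix $s_0$ and $s_1$. Unless it fixes $w_0=w_1$, it must also fix $p_0,p_1,w_{p_0},w_{p_1}$, and then it contains a term of type B2 or B3. No term of type B1, B2 or B3 contains another, so these are exactly the primes of the pair.

Fix $r\ge1$ and let $f=f_r$. Its number of features $n$, and a length $L$ that will recur, are

$$n=(m+6)2^r-6,\qquad L=L_r,\qquad\text{where } L_h=(m+3)2^h-3 .$$

Note that $L_0=m$ and $L_h=2L_{h-1}+3$.

**Proposition 1.** *For each integer $0\le d\le r$, the function $f$ has a DT $\mathcal T_d$ of depth at most $6d+L_{r-d}$ in which each path contains exactly one prime. For the path $P$ of a uniformly random point, $\rho(P)$ is binomial with parameters $d$ and $1/4$. The tree $\mathcal T_0$ is irredundant, and all its paths have exactly $L$ literals.*

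*Proof.* We first define a tree $\mathcal D_h$ for $f_h$. The tree $\mathcal D_0$ tests all $m$ features. The tree $\mathcal D_h$ runs $\mathcal D_{h-1}$ on both blocks, which determines $i=y_0\oplus y_1$, and then tests $s_i$, $p_i$ and $w_{p_i}$. By Lemma 1 and induction, every path of $\mathcal D_h$ is a prime with $L_h$ literals.

A *shortcut* instead tests $s_0,s_1,w_0,w_1$, and also $p_0,p_1$ if $w_0\neq w_1$. This determines $a_0$ and $\delta$, so by (2) only block $\delta$ remains to be evaluated. The tree $\mathcal T_d$ takes $d$ successive shortcuts and then runs $\mathcal D_{r-d}$ on the block reached. The depth bound follows.

After a shortcut, the path has no literal in the skipped block. Hence any prime contained in the path is one-sided at that level. By the table, its control part is uniquely determined. It consists of all the literals tested by the shortcut, except when $w_0\ne w_1$ and $p_0=p_1$, in which case it omits the literal on $w_{1-p_0}$. This case has probability $1/4$, independently at each shortcut. ∎

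**Example 2.** Let $r=1$. Consider a point with $s_0=s_1=p_0=p_1=0$, $w_0=1$, $w_1=0$, $y_0=0$ and $y_1=1$. Its path in $\mathcal T_0$ fixes both blocks and $s_1,p_1,w_0$, and is a prime with $2m+3$ literals. Its path in $\mathcal T_1$ fixes the six control features and block 0, and has $m+6$ literals. In the latter path, $(w_1=0)$ is redundant. Deleting it produces a term that overlaps the path with $w_0=w_1=1$, so the deletion cannot be carried out inside the tree.

For $m=r$, the tree $\mathcal T_r$ shows that every point has a PI-explanation with at most $7\log n$ literals. On the equivalent tree $\mathcal T_0$, however, a redundancy test finds nothing, and extracting a PI-explanation from a path returns all of its $L$ literals.

## 4 Trading Redundancy for Size

We now show that the trees $\mathcal T_d$ are essentially optimal. Throughout this section, $m\ge\max\{r,4\}$, which implies

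$$0.7\,n\le L+3\le n. \tag{3}$$

The statements in the introduction are the case $m=r\ge4$, for which $\frac12\log n\le r\le\log n$.

**Weighting feature space.** The idea is to weight the points so that a short and nearly irredundant path receives more than its share of the total weight. Fix $z\in[0,1]$, put $\kappa=(3+z)/4$, and define

$$\omega(u)=\begin{cases}2-z&\text{if } p_0=p_1\text{ and }w_0=w_1,\\ z&\text{if exactly one of these equalities holds},\\ 1&\text{if neither holds.}\end{cases}$$

Thus $\omega\ge z$ everywhere, and $\omega$ does not depend on $s_0,s_1$.

For a uniformly random $u$, the two equalities are independent events of probability $1/2$. The same is true on a prime of type A1. In both cases $\omega$ has mean $\kappa$. On a prime of type A2, B1 or B2, one equality holds and the other has probability $1/2$. On a prime of type B3, neither holds. Therefore

$$\mathbb E[\omega\mid U]=\begin{cases}\kappa&\text{if $U$ has type A1},\\ 1&\text{if $U$ has type A2, B1, B2 or B3.}\end{cases} \tag{4}$$

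Define weights on the inputs of $f_h$ by

$$W_0=1,\qquad W_h(u,x^0,x^1)=\omega(u)\,W_{h-1}\big(x^{\delta(u)}\big).$$

For a uniformly random input, the block $x^{\delta(u)}$ is uniform and independent of $u$. Hence $\mathbb E[W_h]=\kappa^h$. We measure the length of a prime $E$ on a logarithmic scale:

$$\lambda(E)=\log\frac{|E|+3}{m+3}.$$

In particular, $\lambda(E)=h$ exactly when $|E|=L_h$.

**Lemma 2.** *If $E$ is a prime of $f_h$ and $P\supseteq E$ is a term on the features of $f_h$, then*

$$\mathbb E[W_h\mid P]\ \ge\ z^{|P|-|E|}\,\kappa^{\lambda(E)} .$$

*Proof.* We use induction on $h$. For $h=0$, we have $P=E$ and $|E|=m$, so both sides equal 1.

Let $h\ge1$ and $\rho=|P|-|E|$. Write $P=V\cup P_0\cup P_1$, and decompose $E$ as in Lemma 1, with control part $U\subseteq V$. Let $J\subseteq\{0,1\}$ index the blocks in which $E$ has literals. On $V$, the value of $\delta$ always lies in $J$. Hence

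$$\mathbb E[W_h\mid P]=\sum_{j\in J}\alpha_j\,\mathbb E[W_{h-1}\mid P_j],\qquad \alpha_j=\mathbb E\big[\omega\cdot\mathbf 1_{\delta=j}\mid V\big]. \tag{5}$$

For $j\in J$, put $\rho_j=|P_j|-|E_j|$ and $\lambda_j=\lambda(E_j)$. Then $\rho_j\le\rho$ and $\lambda_j\le\lambda(E)$, and the induction hypothesis gives $\mathbb E[W_{h-1}\mid P_j]\ge z^{\rho_j}\kappa^{\lambda_j}$. Recall that $z,\kappa\le1$.

*Case 1: $V\ne U$.* Then $\rho_j\le\rho-1$ for each $j\in J$, and $\sum_{j\in J}\alpha_j=\mathbb E[\omega\mid V]\ge z$. So (5) is at least $z\cdot z^{\rho-1}\kappa^{\lambda(E)}$.

*Case 2: $V=U$ and $E$ is one-sided.* Then $J=\{j\}$, and $\alpha_j=1$ by (4). So (5) is at least $z^{\rho_j}\kappa^{\lambda_j}\ge z^\rho\kappa^{\lambda(E)}$.

*Case 3: $V=U$ and $E$ is two-sided.* One of $s_0,s_1$ is free on $U$. Flipping it changes $\delta$ and preserves $\omega$. Together with (4), this gives

$$\alpha_0=\alpha_1=\tfrac12\,\mathbb E[\omega\mid U]\ge\kappa/2 .$$

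Since $|U|=3$, we have $|E|+3=(|E_0|+3)+(|E_1|+3)$. By the inequality of arithmetic and geometric means, $\lambda(E)\ge1+(\lambda_0+\lambda_1)/2$. Using that inequality once more, (5) is at least

$$z^\rho\,\kappa\,\frac{\kappa^{\lambda_0}+\kappa^{\lambda_1}}2\ \ge\ z^\rho\,\kappa^{1+(\lambda_0+\lambda_1)/2}\ \ge\ z^\rho\kappa^{\lambda(E)}.\qquad∎$$

**Proposition 2.** *For every explained partition $\mathcal R$ for $f$ and every $z\in[0,1]$,*

$$\sum_{P\in\mathcal R}2^{-|P|}\;z^{\rho(P)}\left(\frac4{3+z}\right)^{r-\lambda(E(P))}\ \le\ 1. \tag{6}$$

*Proof.* As $\mathcal R$ is a partition, $\sum_P2^{-|P|}\,\mathbb E[W_r\mid P]=\mathbb E[W_r]=\kappa^r$. Apply Lemma 2 to each term and divide by $\kappa^r$. ∎

The function $((3+z)/4)^d$ is the generating function of the binomial distribution in Proposition 1. So (6) says that shortening explanations by a factor $2^d$ costs any tree at least as much redundancy as $d$ shortcuts, when cost is measured by generating functions.

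**No redundancy.** The first consequence is that $\mathcal T_0$ is the only irredundant tree, up to the order of tests along its paths.

**Theorem 1.** *Let $r\ge1$, $m\ge\max\{r,4\}$ and $k=6r+m$. The function $f$ has a DT of depth at most $k$. It has exactly one partition into primes, namely the set of paths of $\mathcal T_0$. Hence every irredundant DT for $f$ has $2^L$ paths, each with exactly $L\ge n-21n/k$ literals.*

*Proof.* The tree $\mathcal T_r$ has depth at most $k$. Also $n-L=3(2^r-1)\le 3n/(m+6)\le21n/k$, because $k\le7m$.

By Lemma 1 and induction, every prime of $f_h$ has at most $L_h$ literals. Indeed, a two-sided prime has at most $3+2L_{h-1}=L_h$. A one-sided prime has at most $6+L_{h-1}<L_h$, since $L_{h-1}\ge m\ge 4$.

Take $z=0$, so that $\kappa=3/4$, and let $\mathcal R$ be a partition into primes. By Lemma 2, every $E\in\mathcal R$ satisfies $\mathbb E[W_r\mid E]\ge\kappa^{\lambda(E)}\ge\kappa^r$. These conditional means average to $\kappa^r$, so equality holds for every $E$. It therefore suffices to show that a prime $E$ of $f_h$ with $|E|=L_h$ and $\mathbb E[W_h\mid E]=\kappa^h$ is a path of $\mathcal D_h$.

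This is clear for $h=0$. For $h\ge1$, the prime $E$ must be two-sided, with $|E_0|=|E_1|=L_{h-1}$. As in Case 3 above,

$$\kappa^h=\mathbb E[\omega\mid U]\cdot\tfrac12\big(\mathbb E[W_{h-1}\mid E_0]+\mathbb E[W_{h-1}\mid E_1]\big).$$

Each mean in parentheses is at least $\kappa^{h-1}$, by Lemma 2. By (4), equality forces $U$ to have type A1 and both means to equal $\kappa^{h-1}$. By induction, $E_0$ and $E_1$ are paths of $\mathcal D_{h-1}$, and so $E$ is a path of $\mathcal D_h$. ∎

**Average redundancy.** Letting $z$ tend to 1 gives the rate at which redundant literals can be exchanged for shorter paths.

**Theorem 2.** *Let $r\ge1$, $m\ge\max\{r,4\}$ and $\rho\ge0$, and put $B=m+n/16^\rho$.*

*(a) In every explained DT or partition for $f$ with average redundancy at most $\rho$, the explanations have average length at least $B/4$, and there are at least $2^{B/4}$ paths.*

*(b) Some DT for $f$ with average redundancy at most $\rho$ has depth at most $7B$, and hence at most $2^{7B}$ paths.*

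*Proof.* (a) Let $\bar\lambda$ and $A$ be the averages of $\lambda(E(P))$ and $|E(P)|$, with weights $2^{-|P|}$. For $0<z<1$, Jensen's inequality applied to (6) gives $z^{\rho}\kappa^{\bar\lambda-r}\le1$. Equivalently,

$$\bar\lambda\ \ge\ r-\rho\,\frac{\ln z}{\ln\kappa}.$$

As $z\to1$, the quotient tends to 4, so $\bar\lambda\ge r-4\rho$. By Jensen's inequality again, and by (3),

$$A+3\ \ge\ (m+3)2^{\bar\lambda}\ \ge\ (L+3)/16^{\rho}\ \ge\ 0.7\,n/16^\rho .$$

By Lemma 1, every prime contains a prime of $f_0$, so $A\ge m\ge4$. Thus $A+3\le1.75A$, which gives $n/16^\rho\le2.5A$ and $B\le3.5A$. Since $|P|\ge|E(P)|$, the bound on the number of paths follows from (1).

(b) Take $\mathcal T_d$ with $d=\min\{r,\lfloor4\rho\rfloor\}$. Its average redundancy is $d/4\le\rho$. If $d=r$, then $L_{r-d}=m$. Otherwise, $L_{r-d}<(L+3)2^{-d}\le2n/16^\rho$. In both cases the depth is at most $6m+L_{r-d}\le7B$. ∎

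For $m=r$, it follows that every DT for $f$ of polynomial size has average redundancy at least $(\frac14-o(1))\log n$. The tree $\mathcal T_r$ attains this bound.

**Coverage of feature space.** Smaller values of $z$ show that the redundancy of a small tree is spread over almost all instances.

**Theorem 3.** *Let $r\ge1$, $m\ge\max\{r,4\}$ and $8m\le q\le n$, and put $\theta=\log(4/3)\approx0.415$.*

*(a) The largest irredundant coverage of a DT for $f$ with at most $2^q$ paths lies between $\frac13(q/n)^\theta$ and $3(q/n)^\theta$.*

*(b) In every explained DT for $f$ with at most $2^q$ paths, all but a fraction $3(q/n)^{1/16}$ of feature space follows a path $P$ with $\rho(P)>\frac18\log\frac n{3q}$.*

*Part (b) and the upper bound in (a) also hold for partitions.*

*Proof.* Consider an explained partition with at most $2^q$ members, and put $\gamma=\log\frac n{3q}$. The members with more than $2q$ literals cover a fraction at most $2^{-q}\le2^{-r}\le q/n$ of feature space. The last step uses $n\le(m+6)2^r\le q2^r$.

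Every other member has $|E(P)|+3\le2q+3\le2.1q$, because $q\ge32$. By (3), it satisfies

$$r-\lambda(E(P))=\log\frac{L+3}{|E(P)|+3}\ge\gamma.$$

So (6) gives

$$\sum_{P:\ |P|\le2q}2^{-|P|}z^{\rho(P)}\ \le\ \Big(\frac{3+z}4\Big)^{\gamma}. \tag{7}$$

With $z=0$, we find that the irredundant coverage is at most $(3q/n)^\theta+q/n\le3(q/n)^\theta$.

Now take $z=1/2$. If $\gamma<0$, no member has $\rho(P)\le\gamma/8$. If $\gamma\ge0$, the members in (7) with $\rho(P)\le\gamma/8$ cover a fraction at most $2^{\gamma/8}(7/8)^\gamma\le2^{-\gamma/16}$, since $7/8\le2^{-3/16}$. Part (b) follows, because $(3q/n)^{1/16}+q/n\le3(q/n)^{1/16}$.

For the lower bound in (a), let $d\ge0$ be the least integer with $6r+L_{r-d}\le q$. The value $d=r$ qualifies, so $d\le r$, and $\mathcal T_d$ has at most $2^q$ paths. If $d\ge1$, minimality gives

$$q/4\le q-6r<L_{r-d+1}<n\,2^{1-d}.$$

Hence $2^{-d}\ge q/(8n)$, which also holds if $d=0$. By Proposition 1, the irredundant coverage of $\mathcal T_d$ is $(3/4)^d=2^{-d\theta}\ge\frac{27}{64}(q/n)^\theta$. ∎

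**Decision sets.** It is conjectured in [7] that redundancy results carry over to restricted decision sets. Our lower bounds hold for partitions, and so apply to all decision sets in which exactly one rule fires at each point.

They also apply to disjoint sums of products, which cover class 1 only. Flipping the topmost $s_0$ and $s_1$ exchanges the two classes and maps primes to primes. A disjoint cover of $f^{-1}(1)$ by primes therefore extends to a partition into primes. By Theorem 1, for $m=r\ge4$ such a cover has $2^{L-1}=2^{n-O(n/\log n)}$ products. In comparison, $\mathcal T_r$ gives a disjoint cover with at most $n^7$ products.

The cost comes from requiring rules to be both disjoint and prime. If rules of the same class may overlap, the primes extracted from $\mathcal T_r$ describe $f$ with at most $n^7$ rules.

## 5 Removing a Vanishing Amount of Redundancy

The shallow tree of Section 3 has about $\frac14\log n$ redundant literals on average. One might expect a tree that is already almost irredundant to be cheaper to repair. A different choice of $b_0,b_1$ shows that it need not be.

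Let $t\ge1$. Besides $s_0,s_1$, the control features now consist of two addresses $p_0,p_1\in\{0,1\}^t$ and two tables of cells $(v_{0,p})$ and $(v_{1,p})$, indexed by $p\in\{0,1\}^t$. The cells are distinct features, with one exception: $v_{0,\mathbf 0}$ and $v_{1,\mathbf 0}$ are the same feature $w$. This makes $N=2^{t+1}+2t+1$ control features. Put $b_i=v_{i,p_i}$, and write $g_h$ for the functions defined by (2) with this choice. Lemma 1 applies to them.

**Theorem 4.** *For all $m,r,t\ge1$, the function $g_r$ has $n=(m+N)2^r-N$ features and the following properties.*

*(a) It has a DT of depth at most $m+(2t+4)r$ whose average redundancy is at most $2rt/4^t$, for every choice of explanations.*

*(b) It has an irredundant DT.*

*(c) In every partition for $g_r$ into primes, every member has at least $m2^r$ literals.*

*In particular, for $m=r\ge2$ and $t=\lceil\frac23\log r\rceil$, the tree in (a) has depth $O(\log n\log\log n)$ and average redundancy $o(1)$, while every path of every irredundant DT has $(1-o(1))n$ literals.*

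*Proof.* (a) At each level, test $s_0,s_1$, both addresses and the addressed cells, and continue in block $\delta$. At the bottom, test all $m$ features. This gives the depth bound.

A prime contained in such a path is one-sided at every level, so its control part must determine $(a_0,a_1)$. It cannot omit $s_0$, $s_1$ or an addressed cell. Omitting a bit of $p_i$ exposes a second cell of table $i$. That cell is untested unless it is $w$ and $p_{1-i}=\mathbf 0$. So at most one literal can be omitted at each level, and only if one address is $\mathbf 0$ and the other has Hamming weight one. This event has probability $2t/4^t$.

(b) As in $\mathcal D_h$, evaluate both blocks recursively, and then test $s_i$, $p_i$ and $v_{i,p_i}$ for $i=y_0\oplus y_1$. These literals form a prime of $a_i$, so every path is a prime by Lemma 1.

(c) Let $h\ge1$, and let $\mathcal R$ be a partition for $g_h$ into primes. We claim that all its members are two-sided.

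Suppose that some one-sided member has value $c$. For $j,y\in\{0,1\}$, choose an assignment $x^{j,y}$ to block $j$ with $g_{h-1}(x^{j,y})=y$. Do this so that the one-sided member is satisfied by some point of the form $(u,x^{0,y_0},x^{1,y_1})$.

For each $u$, exactly two of the four points of this form have value $c$, by (2). Call them the *test points* of $u$. They differ only in block $1-\delta(u)$. Hence one has $y_0\oplus y_1=0$, the other has $y_0\oplus y_1=1$, and a one-sided prime satisfied by either is satisfied by both. Let $X$ be the set of those $u$ whose test points satisfy a one-sided member of $\mathcal R$. By construction, $X\ne\emptyset$.

Suppose that a test point of $u$ satisfies a member with control part $U$, and that $u'$ also satisfies $U$. Replacing $u$ by $u'$ gives a point that satisfies the same member. This point has value $c$, so it is a test point of $u'$. Since every point satisfies exactly one member, two facts follow.

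1. The control parts of the one-sided members satisfied by test points partition $X$ into primes of $(a_0,a_1)$.
2. Every $u\notin X$ satisfies a prime of $a_0$ and a prime of $a_1$ that are both disjoint from $X$. They are the control parts of the members satisfied by its two test points.

The only feature on which both $a_0$ and $a_1$ depend is $w$. By fact 2, the complement of $X$ is closed under flipping any other control feature, and therefore so is $X$. Thus, for some $\beta\in\{0,1\}$, the set $X$ contains every $u$ with $w=\beta$.

Let $\mathbf e=(1,0,\dots,0)$. Consider two vectors in $X$, both with $s_0=s_1=0$, $p_0=\mathbf 0$ and $w=\beta$:

- in $u^1$, we have $p_1=\mathbf 0$, and all cells other than $w$ equal $1-\beta$;
- in $u^2$, we have $p_1=\mathbf e$ and $v_{1,\mathbf e}=\beta$, and all cells other than $w$ and $v_{1,\mathbf e}$ equal $1-\beta$.

Let $K_1$ consist of the literals of $u^1$ on $s_0,s_1,p_0,p_1,w$. Let $K_2$ consist of the literals of $u^2$ on $s_0,s_1,p_0,w,v_{1,\mathbf e}$ and on all bits of $p_1$ except the first. Each $K_i$ is an implicant of $(a_0,a_1)$, and flipping any one of its features in $u^i$ changes $(a_0,a_1)$. So $K_i$ is the only prime of the pair that $u^i$ satisfies, and both $K_1$ and $K_2$ belong to the partition in fact 1. But they are distinct and consistent with each other. This contradiction proves the claim.

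Now take any member $U\cup E_0\cup E_1$ of $\mathcal R$ and a point that satisfies it. Fix all features outside block $j$ as in that point. The members consistent with this assignment are all two-sided, so their parts in block $j$ form a partition for $g_{h-1}$ into primes. This partition contains $E_j$. By induction on $h$, starting from the parity $g_0$, we get $|E_j|\ge m2^{h-1}$ for both $j$. This proves (c).

For the stated parameters, $r\le\log n$ and $2rt/4^t\le 2t/r^{1/3}=o(1)$. Moreover, $N=O(r^{2/3})=o(m)$, so $m2^r=(1-o(1))n$. ∎

## 6 Limits on the Gap

Theorem 1 passes from depth $k$ to paths of length $n-O(n/k)$, with $k$ as small as $7\log n$. The depth cannot be reduced by more than a constant factor. A DT of depth $k$ tests fewer than $2^k$ distinct features, and no prime mentions any other feature.

The path length is also close to optimal. To show this, we use the known connection between primes and isolated solutions (see e.g. [12]). A satisfying assignment of a formula is *isolated* if flipping any one variable falsifies the formula. Paturi, Pudlák and Zane [9] proved that a CNF on $\ell$ variables, with at most $k$ literals per clause, has at most $2^{\ell-\ell/k}$ isolated satisfying assignments.

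**Proposition 3.** *Let $k\ge2$, and let $F:\{0,1\}^n\to\{0,1\}$ be any classifier for which every point has a PI-explanation with at most $k$ literals. Then at most a fraction $2^{1-n/(2k)}$ of the points have a PI-explanation with $n-n/(20k\log k)$ or more literals.*

*Proof.* Fix a class $c$ and a set $S$ of $\ell$ features. A term that fixes exactly the features in $S$ is an implicant with value $c$ if and only if it contradicts every prime with value $1-c$ and at most $k$ literals. This condition is a CNF on $S$ with at most $k$ literals per clause.

If the term is a prime, it is an isolated satisfying assignment of this CNF. Otherwise, flipping some literal would give another implicant with value $c$, and that literal could be deleted. By [9], the primes of both classes that fix exactly $S$ cover a fraction at most $2^{1-\ell/k}$ of feature space.

Put $\eta=1/(20k\log k)\le1/40$. Since $\log(e/\eta)\le8\log k$, the number of sets $S$ with $|S|\ge(1-\eta)n$ is at most $(e/\eta)^{\eta n}\le2^{0.4n/k}$. Each contributes at most $2^{1-0.9n/k}$, and summing gives the bound. ∎

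Thus, if a classifier has a DT of depth $k$ with $2\le k<n/2$, every irredundant DT for it has a path with fewer than $n-n/(20k\log k)$ literals. The term $21n/k$ in Theorem 1 can be improved by at most a factor $O(\log k)$.

## 7 Conclusions

Redundant literals are cheap to delete from an explanation [7], but they can be exponentially expensive to remove from a tree. For the function of Section 3, an irredundant tree must use almost every feature to explain every prediction, although logarithmically many features suffice. Each redundant literal allowed on average shortens the paths by a factor of 16, up to an overall constant, until logarithmic depth is reached. So extracting PI-explanations after learning cannot in general be replaced by insisting on irredundant trees, even when such trees exist.

These are worst-case results for constructed functions and exact equivalence, and they do not say how often the effect occurs on learned trees. Two questions remain open here. The first is to close the $O(\log k)$ gap between Theorem 1 and Proposition 3. The second is whether all paths can be forced to grow exponentially when the shallow tree has at most one redundant literal on each path.

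## References

1. A. Ambainis. Polynomial degree vs. quantum query complexity. *J. Comput. Syst. Sci.*, 72(2):220–238, 2006.
2. G. Audemard, S. Bellart, L. Bounia, F. Koriche, J.-M. Lagniez, and P. Marquis. On the explanatory power of decision trees. arXiv:2108.05266, 2021.
3. P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. In *NeurIPS*, 2020.
4. A. Bernasconi, V. Ciriani, F. Luccio, and L. Pagli. Compact DSOP and partial DSOP forms. arXiv:1204.5306, 2012.
5. L. Breiman. Statistical modeling: The two cultures. *Statistical Science*, 16(3):199–231, 2001.
6. J. Chiarelli, P. Hatami, and M. Saks. An asymptotically tight bound on the number of relevant variables in a bounded degree Boolean function. arXiv:1801.08564, 2018.
7. Y. Izza, A. Ignatiev, and J. Marques-Silva. On explaining decision trees. arXiv:2010.11034, 2020.
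8. Y. Izza, A. Ignatiev, and J. Marques-Silva. On tackling explanation redundancy in decision trees. *J. Artif. Intell. Res.*, 75:261–321, 2022.
9. R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. *Chicago J. Theor. Comput. Sci.*, 1999.
10. C. Rudin. Stop explaining black box machine learning models for high stakes decisions and use interpretable models instead. *Nature Machine Intelligence*, 1:206–215, 2019.
11. A. Shih, A. Choi, and A. Darwiche. A symbolic approach to explaining Bayesian network classifiers. In *IJCAI*, 2018.
12. N. Talebanfard. On the structure and the number of prime implicants of 2-CNFs. *Discrete Appl. Math.*, 200:1–4, 2016.
13. Y. Tarannikov, P. Korolev, and A. Botev. Autocorrelation coefficients and correlation immunity of Boolean functions. In *ASIACRYPT*, 2001.
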